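# Lower bounds on the barrier parameter for smoothing uniquely solvable complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether the barrier-based smoothing of Chua and Li extends from monotone to uniquely solvable linear complementarity problems when the barrier may be tailored to the matrix. We use self-concordant barriers $f$ and the smoothing $p+\mu^2\nabla f(p)=z$, which is theirs when $f$ is logarithmically homogeneous. We give a polyhedral cone in $\mathbb R^4$ and matrices $M_c$, with entries of size $O(c^2)$, whose complementarity problems have unique solutions computable by substitution. The least barrier parameter that keeps all smoothed Jacobians nonsingular is $\Omega(\log^2c/(\log\log c)^3)$ and $O(\log^2c)$ as $c\to\infty$. It therefore admits no bound in terms of the cone. We also construct a nonpolyhedral cone in $\mathbb R^{10}$ and a single matrix for which the problem has exactly one solution for every constant term, while every self-concordant barrier produces smoothed equations with at least three solutions.

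*Key words and phrases.* complementarity problem, smoothing approximation, self-concordant barrier, normal map, global unique solvability.

## 1. INTRODUCTION

Our subject is the *linear complementarity problem* over a cone.

> Given a linear map $M$ on a Euclidean space $\mathbb E$, a vector $q\in\mathbb E$ and a closed convex cone $K$ with dual cone $K^\sharp$, find $x$ with
> $$x\in K,\qquad Mx+q\in K^\sharp,\qquad \langle x,Mx+q\rangle=0 .$$

Unless stated otherwise, $K$ is proper; i.e., it is pointed and has nonempty interior. The map $M$ is *globally uniquely solvable (GUS)* on $K$ if there is exactly one solution for each $q$. Equivalently, the *normal map*
$$M^{\rm nor}:z\mapsto M\operatorname{Proj}_K(z)+z-\operatorname{Proj}_K(z)$$
is a bijection; see [8, 16].

Chua and Li [5] smooth the projector by means of a barrier $f$ on $K$. We let $p(z,\mu)$ be the solution $x$ of
$$x+\mu^2\nabla f(x)=z. \tag{1}$$
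This is their approximation for logarithmically homogeneous barriers, the main class in their paper. For other barriers, it is the version used in the sequels [4, 9]. The *smoothed normal map equation*
$$Mp(z,\mu)+z-p(z,\mu)+q=0 \tag{2}$$
is equivalent to the central path equation $Mx+q+\mu^2\nabla f(x)=0$. Its Jacobian is
$$(M+\mu^2\nabla^2f(x))(I+\mu^2\nabla^2f(x))^{-1},\qquad x=p(z,\mu).$$
We call $f$ *admissible for $M$* if $M+t\nabla^2f(x)$ is nonsingular for all $x\in\operatorname{int}(K)$ and $t>0$.

The analysis in [5] assumes monotonicity, under which every barrier with positive definite Hessians is admissible. On the nonnegative orthant much less is needed. The GUS matrices there are the $P$-matrices, and the logarithmic barrier is admissible for all of them; see [11]. On symmetric cones, smoothing methods have been extended to nonmonotone classes such as those with the Cartesian $P$-property [3] or uniform nonsingularity [6, 7]. One may therefore hope to treat every GUS problem on a general cone, at least with a barrier chosen for the problem at hand.

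We measure the cost of such a barrier by its self-concordance parameter $\vartheta$. Self-concordance is not assumed in [5], but some normalization is necessary, since scaling $f$ merely rescales $\mu$. With this normalization, the smoothing error is at most $\sqrt\vartheta\,\mu$, and the second derivative of $p(\cdot,\mu)$ has norm at most $1/(4\mu)$ [9].

We prove two results.

- For explicit GUS matrices $M_c$ on one polyhedral cone in $\mathbb R^4$, the infimum $\vartheta(c)$ of the parameters of admissible self-concordant barriers satisfies
$$C_1\frac{\log^2c}{(\log\log c)^3}\le\vartheta(c)\le C_2\log^2c$$
for all large $c$, with absolute constants $C_1,C_2>0$ (Corollary 5.1).
- For one GUS matrix on a nonpolyhedral cone in $\mathbb R^{10}$, no self-concordant barrier is admissible (Theorem 6.1).

The lower bounds on barrier parameters in [2, 10, 14] come from the domain alone. Bounds of that kind cannot exceed the dimension [12], whereas ours grows without limit on a fixed cone. Allamigeon, Gaubert and Vandame [1] also obtain an obstruction valid for all self-concordant barriers. Theirs concerns iteration counts in linear programming, where the central path is unique. We know of no earlier lower bound on the parameter needed for uniqueness itself.

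The lower bound rests on a sign condition. Nonsingularity at three widely separated values of $t$ prescribes, up to small errors, the signs of a mixed derivative of $f$ and of two of its partial minima. We integrate these signs over rectangles, as in the theory of submodular functions [17]. This forces a bounded partial derivative of $f$ to keep changing in one direction over a range of scales of logarithmic length about $\log c$.

Section 2 collects the facts we need on barriers, and Section 3 introduces the matrices $M_c$. Sections 4 and 5 prove the lower and upper bounds and apply them to the proximal point algorithm of [5]. Section 6 gives the ten-dimensional example.

## 2. BARRIER-BASED SMOOTHING

We write $\|d\|_x=\langle d,\nabla^2f(x)d\rangle^{1/2}$.

**Definition 2.1.** A convex $C^3$ function $f$ on $\operatorname{int}(K)$ is a *self-concordant barrier with parameter $\vartheta\ge1$*, or *$\vartheta$-barrier*, if it tends to $\infty$ at the boundary and
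$$|D^3f(x)[d,d,d]|\le2\|d\|_x^3,\qquad \langle\nabla f(x),d\rangle^2\le\vartheta\|d\|_x^2$$
for all $x$ and $d$. It is *logarithmically homogeneous* if $f(sx)=f(x)-\vartheta\log s$ for $s>0$. In that case the second inequality is automatic.

**Theorem 2.1** (Theorems 4.1.3, 4.1.5, 4.2.4 and 4.2.5 of [13]). *A $\vartheta$-barrier on a proper cone has positive definite Hessians, and the following hold for $x\in\operatorname{int}(K)$.*

- **(P1)** *If $\|d\|_x\le1$, then $x+d\in K$. Hence $\|d\|_x\ge|\langle l,d\rangle|/\langle l,x\rangle$ for all $d$ and all nonzero $l\in K^\sharp$.*
- **(P2)** *If $y\in K$, then $\langle\nabla f(x),y-x\rangle\le\vartheta$.*
- **(P3)** *If $y\in K$ and $\langle\nabla f(x),y-x\rangle\ge0$, then $\|y-x\|_x\le\vartheta+2\sqrt\vartheta\le3\vartheta$.*

*Property (P1) does not require the second inequality of Definition 2.1.*

A standard degree argument relates Jacobians to the number of solutions.

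**Proposition 2.1.** *Let $M$ be GUS on $K$ with $\det M>0$, let $f$ be a $\vartheta$-barrier, and let $\mu>0$.*

(a) *If $\det(M+\mu^2\nabla^2f)>0$ on $\operatorname{int}(K)$, then (2) has exactly one solution for each $q$.*

(b) *If this determinant is negative somewhere, then it vanishes somewhere, and (2) has at least three solutions for all $q$ in a nonempty open set.*

*Proof.* Put $x=p(z,\mu)$ and $\bar x=\operatorname{Proj}_K(z)$. By (P2), $\langle z-x,\bar x-x\rangle\le\vartheta\mu^2$. Adding $\langle z-\bar x,x-\bar x\rangle\le0$ gives $\|x-\bar x\|^2\le\vartheta\mu^2$.

The normal map is continuous, bijective and positively homogeneous, hence proper. It equals $M$ on $K$, so its degree is $1$. The smoothed normal map differs from it by a bounded map, so it too is proper of degree $1$. This proves (a).

In case (b), the points with negative Jacobian determinant have a nonempty open image. By Sard's theorem this image contains a regular value. That value has at least two further preimages with positive determinant, and all three preimages persist for nearby values. The determinant vanishes somewhere by continuity. $\square$

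*Remark 2.1.* If $f$ is logarithmically homogeneous, then $t\nabla^2f(x)=\nabla^2f(x/\sqrt t)$. Thus (b) applies to every $\mu$ as soon as it applies to one. Moreover, $\langle\nabla f(x),x\rangle=-\vartheta$ gives $\|p(0,\mu)\|=\sqrt\vartheta\,\mu$, so the uniform smoothing error is exactly $\sqrt\vartheta\,\mu$.

## 3. COMPLEMENTARITY PROBLEMS OVER A PYRAMIDAL CONE

From now on, $x=(u,v,\zeta,\xi)\in\mathbb R^4$ and
$$K=\{x:\ u\ge0,\ v\ge0,\ -v\le\zeta\le u,\ \xi\ge0\},\qquad
M_c=\begin{pmatrix}1&c^2&0&-2c\\0&1&0&0\\0&0&1&0\\0&-c&0&1\end{pmatrix}.$$
This is a cone over a square pyramid, and $\det M_c=1$. We call $u$, $v$, $u-\zeta$, $v+\zeta$ and $\xi$ the *slacks* of $x$.

**Proposition 3.1.** *For every $c$, the normal map of $M_c$ on $K$ is a bijection with a piecewise linear inverse.*

*Proof.* The projection of $z$ onto $K$ has components
$$u=\max\{0,z_u,\tfrac12(z_u+z_\zeta)\},\quad v=\max\{0,z_v,\tfrac12(z_v-z_\zeta)\},\quad \xi=\max\{0,z_\xi\}. \tag{3}$$
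Indeed, suppose $z_\zeta\ge0$ and drop the constraint $\zeta\ge-v$. What remains is the product of a planar wedge and two half-lines. The projection onto it satisfies (3) and has $\zeta\ge0$, so it lies in $K$. The case $z_\zeta\le0$ is symmetric.

The equation $M_c^{\rm nor}(z)=b$ reads
$$z_v=b_v,\qquad z_\zeta=b_\zeta,\qquad z_\xi=b_\xi+cv,\qquad z_u=b_u-c^2v+2c\xi .$$
By (3), these equations can be solved uniquely in the order written. $\square$

*Remark 3.1.* The proof only uses that $v$ depends on $(z_v,z_\zeta)$ alone and $\xi$ on $z_\xi$ alone. Smoothing by convolution, as in [15], preserves both facts. It therefore gives a smoothed normal map with Jacobian determinant $1$ for every $c$.

For a symmetric matrix $H$, let $H[\,\cdot\mid\cdot\,]$ denote the submatrix with the listed rows and columns, and put
$$m_0=H_{uv},\quad m_\zeta=\det H[u\zeta\mid v\zeta],\quad m_\xi=\det H[u\xi\mid v\xi],\quad m_{\zeta\xi}=\det H[u\zeta\xi\mid v\zeta\xi].$$

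**Proposition 3.2.** *If $H\succ0$, $t>0$, $c\ge1$ and $\det(M_c+tH)>-1$, then*
$$tm_0+t^2(m_\zeta-m_\xi)-t^3m_{\zeta\xi}\ge-\frac5c\det(I+tH). \tag{4}$$

*Proof.* Let $A=I+tH$, and expand $\det(M_c+tH)$ in the three nonzero entries of $M_c-I$. Only the entries $-2c$ and $-c$ can occur in the same term, so
$$\begin{aligned}\det(M_c+tH)={}&\big(1-2c(A^{-1})_{u\xi}-c(A^{-1})_{v\xi}\big)\det A\\&+c^2\big(2\det A[u\zeta\mid v\zeta]-\det A[u\zeta\xi\mid v\zeta\xi]\big).\end{aligned}$$
The last two determinants equal $tm_0+t^2m_\zeta$ and $tm_0+t^2(m_\zeta+m_\xi)+t^3m_{\zeta\xi}$. Hence the coefficient of $c^2$ is the left side of (4). Since $\|A^{-1}\|\le1\le\det A$, this coefficient is at least $-c^{-2}(2+3c)\det A$. $\square$

**Example 3.1.** For the logarithmic barrier of the five slacks, $\det(M_c+\nabla^2f(x))=105-3c^2$ at $x=(1,1,0,\frac12)$. This barrier is therefore inadmissible for $c\ge6$.

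## 4. LOWER BOUND

Let $f$ be a $\vartheta$-barrier on $K$, and set
$$\kappa=4\vartheta,\qquad\lambda=\kappa^5,\qquad\Lambda=\kappa^{13},\qquad r_0=\kappa^{-93}.$$
Subscripts on functions denote partial derivatives. For $u,v,\xi>0$, let $\zeta^*(u,v,\xi)$ minimize $f$ over $\zeta\in(-v,u)$, and let $h(u,v,\xi)$ be the minimum.

**Proposition 4.1.** *The following hold.*

(a) $1/\xi\le-f_\xi\le\vartheta/\xi$.

(b) *Both $u-\zeta^*$ and $v+\zeta^*$ are at least $(u+v)/\kappa$.*

(c) *If $v\ge\kappa u$, then $\zeta^*<0$ and*
$$f(u,v,0,\xi)-h(u,v,\xi)\ge\log\frac v{\kappa u}-1.$$
*If $u\ge\kappa v$, then $\zeta^*>0$ and the same difference is at least $\log\frac u{\kappa v}-1$.*

*Proof.* (a) By (P2), $0\le-f_\xi\le\vartheta/\xi$. By (P1), $f_{\xi\xi}\ge\xi^{-2}$. Integrating this from $\xi$ to $\infty$ gives the lower bound.

(b) At the minimizer, (P1) and (P3) place both $(u-\zeta^*)\sqrt{f_{\zeta\zeta}}$ and $(v+\zeta^*)\sqrt{f_{\zeta\zeta}}$ in $[1,3\vartheta]$. The two slacks sum to $u+v$.

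(c) If $v\ge\kappa u$, then (b) gives $u-\zeta^*>v/\kappa\ge u$. By Taylor's formula and (P1), the difference is at least
$$\int_{\zeta^*}^0\frac{-\zeta}{(u-\zeta)^2}\,d\zeta\ge\log\frac{u-\zeta^*}u-1 .$$
The other case is symmetric. $\square$

Call $x$ *$r$-central* if
$$u,v\in[r,\lambda r],\qquad u-\zeta\ge r/\kappa,\qquad v+\zeta\ge r/\kappa,\qquad\xi\in[1/\vartheta,\vartheta].$$
Let $\mathcal C$ consist of the pairs $(x,t)$ such that, for some $r\in[c^{-1/6},r_0]$, the point $x$ is $r$-central and $t\in\{r^3,r,r^{-1}\}$. It is a compact subset of $\operatorname{int}(K)\times\mathbb R_{++}$ depending only on $c$ and $\vartheta$. The next two propositions use the assumption

**(A)** $c\ge1$, and $\det(M_c+t\nabla^2f(x))>-1$ for all $(x,t)\in\mathcal C$.

**Proposition 4.2.** *Assume (A). If $r\in[c^{-1/6},r_0]$ and $x$ is $r$-central, then $H=\nabla^2f(x)$ satisfies*
$$m_0\ge-\delta,\qquad\frac{m_\zeta}{H_{\zeta\zeta}}\ge-\delta,\qquad\frac{m_{\zeta\xi}}{H_{\zeta\zeta}H_{\xi\xi}-H_{\zeta\xi}^2}\le\delta,\qquad\text{where }\ \delta=\frac1{10\lambda^2r^2}.$$

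*Proof.* The matrix $D=\operatorname{diag}(r,r,r,1)$ maps $K$ onto itself. Thus $\hat H=DHD$ is the Hessian of the $\vartheta$-barrier $f\circ D$ at $D^{-1}x$, a point whose slacks lie in $[1/\kappa,2\lambda]$.

Every vector $d$ has a slack of absolute value at least $\|d\|/3$, so (P1) gives $\hat H\succeq(6\lambda)^{-2}I$. The ball of radius $1/(\sqrt2\kappa)$ about $D^{-1}x$ lies in $K$. Applying (P3) to one of each pair of opposite points of this ball gives $\hat H\preceq2\kappa^4I$. Hence
$$\Lambda^{-1}I\preceq\hat H\preceq\Lambda I .$$
In particular, the four minors $\hat m$ of $\hat H$ have absolute value at most $\Lambda^3$.

Put $t=\tau r^2$ in (4), where $\tau\in\{r,r^{-1},r^{-3}\}$. Since $\|tH\|\le\tau\Lambda$ and $c^{-1}\le r^6$, we get
$$\tau\hat m_0+\tau^2\hat m_\zeta-r^2\tau^2\hat m_\xi-r^2\tau^3\hat m_{\zeta\xi}\ge-80\Lambda^4r^6\max\{1,\tau\}^4 .$$
The three values of $\tau$ give, in turn,
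$$\begin{aligned}
\hat m_0&\ge-(r+r^3+r^4)\Lambda^3-80\Lambda^4r^5,\\
\hat m_\zeta&\ge-(2r+r^2)\Lambda^3-80\Lambda^4r^4,\\
-\hat m_{\zeta\xi}&\ge-(r+r^3+r^4)\Lambda^3-80\Lambda^4r .
\end{aligned}$$
Each right side is at least $-83\Lambda^4r$.

The three quantities in the statement are $r^{-2}$ times their counterparts for $\hat H$, whose denominators are at least $\Lambda^{-2}$. It remains to note that $83\Lambda^6\lambda^2r\le83\kappa^{-5}<1/10$. $\square$

Define $\eta(r)=-h_\xi(r,r,1)$. This function is continuous, and it takes values in $[1,\vartheta]$ by Proposition 4.1(a).

**Proposition 4.3.** *Assume (A). For every $r\in[c^{-1/6},r_0]$,*
$$\left|\log\frac{\eta(\lambda r)}{\eta(r)}\right|\ge\sqrt{\frac{\log\kappa}\kappa}.$$

*Proof.* Write $\eta=\eta(r)$. On the square $S=[r,\lambda r]^2$, consider
$$g^0(u,v)=f(u,v,0,1),\quad g^1(u,v)=h(u,v,1),\quad g^2(u,v)=\min_{\xi>0}\{h(u,v,\xi)+\eta(\xi-1)\}.$$
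Clearly $g^0\ge g^1\ge g^2$. By Proposition 4.1(a), the last minimum is attained in $[1/\vartheta,\vartheta]$. With Proposition 4.1(b), this shows that all three functions evaluate $f$ at $r$-central points.

The Hessian of a partial minimum is a Schur complement, so Proposition 4.2 says that
$$g^0_{uv}\ge-\delta,\qquad g^1_{uv}\ge-\delta,\qquad g^2_{uv}\le\delta\qquad\text{on }S. \tag{5}$$
For a rectangle $R=[u_1,u_2]\times[v_1,v_2]\subseteq S$, put
$$\Delta_Rg=g(u_1,v_1)+g(u_2,v_2)-g(u_1,v_2)-g(u_2,v_1)=\iint_Rg_{uv}.$$
Note that $\delta$ times the area of $S$ is at most $1/10$.

We first compare $g^0$ with $g^1$. By Proposition 4.1(c), $\zeta^*(\cdot,\cdot,1)$ has opposite signs at $(r,\kappa r)$ and $(\kappa r,r)$. It therefore vanishes at some $(u_1,v_1)\in[r,\kappa r]^2$. Likewise, it vanishes at some $(u_2,v_2)\in[\kappa^4r,\kappa^5r]^2$. Let $R$ be the rectangle with these two corners.

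At these corners, $g^0=g^1$. At the other two, one coordinate is at least $\kappa^3$ times the other, so $g^0-g^1\ge2\log\kappa-1$. Hence
$$\Delta_Rg^1\ge\Delta_Rg^0+4\log\kappa-2 .$$
Apply the three inequalities of (5) on $R$, on $S\setminus R$ and on $S$, respectively. Since $\kappa\ge4$, we obtain
$$\Delta_S(g^1-g^2)\ge4\log\kappa-2.3\ge2\log\kappa .$$
The function $g^1-g^2$ is nonnegative, and it vanishes at $(r,r)$ by the choice of $\eta$. Therefore
$$(g^1-g^2)(\lambda r,\lambda r)\ge2\log\kappa. \tag{6}$$

We now bound the same quantity from above. Let $\phi(\xi)=h(\lambda r,\lambda r,\xi)$ and $y=-\phi'$. With $d=(0,0,\zeta^*_\xi,1)$, we have $\phi'=\langle\nabla f,d\rangle$ and $\phi''=\|d\|_x^2$ at the minimizing point $x$. Thus $\phi''\ge y^2/\vartheta$.

Let $\bar\xi$ solve $y(\bar\xi)=\eta$, and put $\theta=\log(\eta(\lambda r)/\eta)$. Changing the variable from $\xi$ to $y$ gives
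$$(g^1-g^2)(\lambda r,\lambda r)=\int_{\bar\xi}^1(\eta-y)\,d\xi\le\vartheta\int_\eta^{\eta(\lambda r)}\frac{y-\eta}{y^2}\,dy=\vartheta(\theta+e^{-\theta}-1).$$
The right side is at most $\vartheta\theta^2$ when $|\theta|\le1$. By (6),
$$|\theta|\ge\min\Big\{1,\sqrt{2\log\kappa/\vartheta}\Big\}\ge\sqrt{\log\kappa/\kappa}.\qquad\square$$

**Theorem 4.1.** *If*
$$\log c>540\sqrt\vartheta\,(\log4\vartheta)^{3/2}, \tag{7}$$
*then every $\vartheta$-barrier $f$ on $K$ satisfies $\det(M_c+t\nabla^2f(x))\le-1$ for some $(x,t)\in\mathcal C$.*

*Proof.* Suppose instead that (A) holds. By Proposition 4.3 and continuity, $\log(\eta(\lambda r)/\eta(r))$ has constant sign on $[c^{-1/6},r_0]$.

Let $J$ be the number of points $r_0\lambda^{-j}$, $j=0,1,\dots$, in this interval. The sum of these logarithms over the $J$ points telescopes. Since $1\le\eta\le\vartheta$, we find
$$J\sqrt{\log\kappa/\kappa}\le\log\vartheta\le\log\kappa,$$
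so $J\le\sqrt{\kappa\log\kappa}$. On the other hand, $r_0\lambda^{-J}<c^{-1/6}$. Hence
$$\log c<(558+30J)\log\kappa\le270\sqrt\kappa\,(\log\kappa)^{3/2},$$
where we used $\sqrt{\kappa\log\kappa}>2.35$. This contradicts (7). $\square$

**Corollary 4.1.** *Under (7), no $\vartheta$-barrier is admissible for $M_c$. For each such barrier there are arbitrarily small $\mu$ for which (2) has at least three solutions for a nonempty open set of $q$. If the barrier is logarithmically homogeneous, this holds for every $\mu>0$.*

*Proof.* Apply the theorem to the $\vartheta$-barrier $x\mapsto f(\varepsilon x)$. This gives $\det(M_c+\varepsilon^2t\nabla^2f(\varepsilon x))<0$, with $t$ bounded independently of $\varepsilon$. Now use Proposition 2.1 and Remark 2.1. $\square$

## 5. UPPER BOUND

The preceding proof suggests coupling $u$ and $v$ to $\xi$ at about $\log c$ different scales. For $c\ge1$, let $J=\max\{18,\lceil4\log_2c\rceil\}$ and $w=100J$. Define
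$$\begin{aligned}f(x)={}&-4\log u-4\log v-\log(u-\zeta)-\log(v+\zeta)-\log\xi\\&+8\gamma(u+2c\xi,\,v+2c\xi)-w\sum_{j=-J}^J\big[\log(u+2^j\xi)+\log(v+2^j\xi)\big],\end{aligned} \tag{8}$$
where $\gamma(s_1,s_2)=-4\log s_1-4\log s_2+\log(s_1+s_2)$.

**Theorem 5.1.** *The function (8) is a logarithmically homogeneous $\vartheta$-barrier on $K$ with $\vartheta\le667J^2$, and it is admissible for $M_c$.*

*Proof.* For a direction $d\in\mathbb R^2$, put $\sigma^2=(d_1/s_1)^2+(d_2/s_2)^2$. Since $|d_1+d_2|/(s_1+s_2)\le\sigma$, we have
$$3\sigma^2\le D^2\gamma[d,d]\le4\sigma^2,\qquad|D^3\gamma[d,d,d]|\le10\sigma^3\le2(3\sigma^2)^{3/2}.$$
Thus $\gamma$ is self-concordant, and hence so is $f$. The function $f$ tends to $\infty$ at the boundary of $K$. It is logarithmically homogeneous with $\vartheta=67+2w(2J+1)\le667J^2$.

Fix $x$ and $t$, let $H=\nabla^2f(x)$, and write
$$a=\frac t{(u-\zeta)^2},\qquad b=\frac t{(v+\zeta)^2},\qquad k=\frac{ab}{1+a+b},\qquad y=\frac{8t}{(u+v+4c\xi)^2},$$
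$$\alpha=tH_{u\xi},\qquad\beta=tH_{v\xi},\qquad e=tH_{\xi\xi}.$$
Then $tH_{uv}=-y$, $tH_{u\zeta}=-a$, $tH_{v\zeta}=b$, $tH_{\zeta\zeta}=a+b$ and $H_{\zeta\xi}=0$. Every term of (8) contributes nonnegatively to $\alpha$ and $\beta$, and
$$k\le\frac{2t}{(u+v)^2},\qquad\frac t{\xi^2}\le e\le\frac{\vartheta t}{\xi^2}. \tag{9}$$

Eliminating $\zeta$ and $\xi$ from $I+tH$ leaves the Schur complement
$$\begin{pmatrix}U&Z\\Z&V\end{pmatrix}\succeq\operatorname{diag}\Big(1+\frac{4t}{u^2},\,1+\frac{4t}{v^2}\Big),\qquad Z=k-y-\frac{\alpha\beta}{1+e}. \tag{10}$$
The same elimination in $M_c+tH$ leaves
$$\begin{pmatrix}U+\dfrac{2c\alpha}{1+e}&Z+\dfrac{c(\alpha+2\beta)+c^2(e-1)}{1+e}\\[2mm]Z&V+\dfrac{c\beta}{1+e}\end{pmatrix}.$$
With $\Delta=UV-Z^2$, it follows that
$$\frac{\det(M_c+tH)}{1+a+b}=(1+e)\Delta+c\big[\alpha(2V-Z)+\beta(U-2Z)\big]+c^2\big[\alpha\beta+(k-y)(1-e)\big]. \tag{11}$$
The first bracket is nonnegative, because $U,V\ge2k$ and $Z\le k$.

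If $e\le1$, then $t\le\xi^2$ by (9), so $c^2y\le1/2<\Delta$. Hence (11) is positive.

If $e>1$, then (11) is positive as soon as one of the inequalities $y\ge k$, $\Delta\ge c^2k$ and $\alpha\beta\ge ke$ holds. Put $s=\max\{u,v\}$ and $s'=\min\{u,v\}$. By (9) and (10), the first inequality holds if $4c\xi\le u+v$. The second holds if $s'\le s/c$ or $t\ge c^2s^2$.

In the remaining case, $s<4c\xi$ and $\xi^2<\vartheta t<\vartheta c^4s'^2$. Our choice of $J$ gives
$$2^J=2^{J/2}\cdot2^{J/2}\ge26Jc^2\ge\max\{4c,\,c^2\sqrt\vartheta\}.$$
Thus $u/\xi$ and $v/\xi$ lie in $[2^{-J},2^J]$. Some index $j$ then has $2^j\xi/u\in[\frac12,2]$, and its term alone gives $\alpha\ge2tw/(9u\xi)$. Similarly, $\beta\ge2tw/(9v\xi)$. Since $8w^2\ge81\vartheta$,
$$\alpha\beta\ge\frac{16t^2w^2}{81(u+v)^2\xi^2}\ge\frac{2\vartheta t^2}{(u+v)^2\xi^2}\ge ke.\qquad\square$$

**Corollary 5.1.** *As $c\to\infty$, the infimum $\vartheta(c)$ of the parameters of admissible self-concordant barriers for $M_c$ is $\Omega(\log^2c/(\log\log c)^3)$ and $O(\log^2c)$. The same bounds hold if only logarithmically homogeneous barriers are allowed.*

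*Proof.* The upper bound is Theorem 5.1. For the lower bound we may assume $\vartheta\le\log^2c$. Then $\log4\vartheta=O(\log\log c)$, and admissibility requires (7) to fail. $\square$

These bounds carry over to the step sizes of the smoothing proximal point algorithm [5, Algorithm 4.1] on one fixed linear map. Append a free variable $\omega$, smoothed by the identity as in [5, Section 6]. On $K\times\mathbb R$, consider
$$A_0(u,v,\zeta,\xi,\omega)=(\omega-2\xi,\ 0,\ 0,\ -v,\ -v).$$

**Corollary 5.2.** *For the maps $A_0(\cdot)+q$, every unsmoothed proximal subproblem has a unique solution, whatever the step size $c>0$. For $c\ge1$, the same is true of the subproblems smoothed by (8). If $f$ is a logarithmically homogeneous $\vartheta$-barrier on $K$ and $c$ satisfies (7), then for each $\mu>0$ there are a solvable instance and a starting point whose smoothed subproblem has at least three solutions.*

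*Proof.* The smoothed subproblem centered at $(\bar x,\bar\omega)$ is
$$(I+cA_0)(x,\omega)+cq-(\bar x,\bar\omega)+(c\mu^2\nabla f(x),0)=0 .$$
Eliminating $\omega$ gives $M_cx+q'+c\mu^2\nabla f(x)=0$ for a constant vector $q'$. The unsmoothed subproblem reduces to $M_c$ in the same way. The first two claims follow from Propositions 3.1 and 2.1 and Theorem 5.1.

For the last claim, Corollary 4.1 provides a vector $q'$ with three solutions. Take $\bar x=R(1,1,0,1)$, $\bar\omega=0$ and $q=c^{-1}(q'+\bar x,0)$. The vector $(1,1,0,1)$ is interior to both $K$ and $K^\sharp$. For large $R$ we therefore have $q\in K^\sharp\times\{0\}$, so the origin solves the instance. $\square$

## 6. A PROBLEM WITH NO ADMISSIBLE SELF-CONCORDANT BARRIER

We now place infinitely many of the matrices $M_c$ on the faces of a single problem. Let $P\subset\mathbb R^3$ be the closed convex cone generated by the vectors $(1,\tau,\tau^2)$ with $\tau=0,\pm1,\pm\frac12,\pm\frac13,\dots$, and let
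$$B=\begin{pmatrix}0&-1&0\\1&1&0\\0&0&1\end{pmatrix},\qquad l=(1,0,0).$$
On the proper cone $\mathbf K=K\times P\times P\subset\mathbb R^{10}$, define
$$\mathbf M(u,v,\zeta,\xi,\omega',\omega'')=\big(u+\omega''_1,\ v,\ \zeta,\ \xi-\omega'_1,\ B\omega'-vl,\ B\omega''-(\omega'_1-2\xi)l\big).$$
In the order $v,\zeta,\omega',\xi,\omega'',u$, this matrix is block triangular, and $\det\mathbf M=1$.

**Proposition 6.1.** *The map $\mathbf M$ is GUS on $\mathbf K$.*

*Proof.* We first treat $B$ on $P$. Let $\omega$ and $\tilde\omega$ be solutions for the same $q$, and put $s=B\omega+q$, $\tilde s=B\tilde\omega+q$ and $d=\omega-\tilde\omega$. Then
$$d_2^2+d_3^2=\langle d,Bd\rangle=-\langle\omega,\tilde s\rangle-\langle\tilde\omega,s\rangle\le0 .$$
Hence $d=d_1l$, and both $s$ and $\tilde s$ are orthogonal to $d$.

Suppose $d_1\ne0$. Then $s_1=0$, and $s_2\tau+s_3\tau^2\ge0$ for arbitrarily small $\tau$ of both signs. This forces $s_2=0$, and likewise $\tilde s_2=0$. But $s-\tilde s=Bd=(0,d_1,0)$, a contradiction.

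The normal map of $B$ is therefore injective. By invariance of domain its image contains a neighborhood of $0$, so by positive homogeneity it is surjective.

The normal map equation of $\mathbf M$ can now be solved uniquely, block by block, in the order $v,\zeta,\omega',\xi,\omega'',u$. Here (3) ensures that the $v$-component of the projection is known after the first two blocks. $\square$

**Theorem 6.1.** *No self-concordant barrier on $\mathbf K$ is admissible for $\mathbf M$. For each such barrier there are arbitrarily small $\mu$ for which the smoothed normal map equation has at least three solutions for a nonempty open set of $q$. If the barrier is logarithmically homogeneous, this holds for every $\mu>0$.*

*Proof.* Let $f$ be a $\vartheta$-barrier on $\mathbf K$. Choose an integer $j\ge2$ so large that $c=(j^{-2}+j^{-4})^{-1}$ satisfies (7) with $\vartheta^2$ in place of $\vartheta$. Let $\mathcal C$ be the corresponding compact set.

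The vector $a=(1,j^{-1},j^{-2})$ spans an isolated extreme ray of $P$, and $\langle a,Ba\rangle=c^{-1}$. Near this ray, $P$ is described by two facet inequalities. On each copy of $P$, take as coordinates the first component $\omega_1$ and the slacks of these two inequalities. This gives coordinates $(x,\rho,n)\in\mathbb R^4\times\mathbb R^2\times\mathbb R^4$.

The change of coordinates transforms $\mathbf M+t\nabla^2f$ by a congruence, which preserves the sign of its determinant. The principal block of $\mathbf M$ in $(x,\rho)$ becomes
$$(x,\rho',\rho'')\mapsto(u+\rho'',\ v,\ \zeta,\ \xi-\rho',\ c^{-1}\rho'-v,\ c^{-1}\rho''-\rho'+2\xi).$$
Its $\rho$-block has determinant $c^{-2}$, and eliminating $\rho$ leaves $M_c$.

For $R>0$, define
$$f^R(x)=\min_n\Big\{f(x,(R,R),n)+R\sum_{i=1}^4n_i\Big\}.$$
The variable $n$ ranges over a bounded set. Hence the minimizer $n(x)$ exists, and $f^R$ tends to $\infty$ at the boundary of $K$.

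We claim that $f^R$ is a $\vartheta^2$-barrier. Differentiating the optimality condition shows that the second and third derivatives of $f^R$ along $d$ equal those of $f$ along $(d,0,Dn(x)d)$. Thus $f^R$ satisfies the first inequality of Definition 2.1, and hence (P1). Property (P2) for $f$ gives $\langle\nabla f^R(x),y-x\rangle\le\vartheta$ for all $y\in K$. Together with (P1), this yields $|\langle\nabla f^R(x),d\rangle|\le\vartheta\|d\|_x$ in the local norm of $f^R$, as claimed.

By Theorem 4.1, there is a pair $(x,t)\in\mathcal C$, depending on $R$, with
$$\det(M_c+t\nabla^2f^R(x))\le-1 .$$
Let $H=\nabla^2f(x,(R,R),n(x))$, and let $R\to\infty$.

Applying (P2) with the point $(x,(R,R),0)$ gives $R\sum n_i(x)\le\vartheta$. By (P1), $H_{nn}\succeq(R/2\vartheta)^2I$, so $W=(tH_{nn})^{-1/2}\to0$. By (P3) and the compactness of $\mathcal C$, the block $H_{xx}$ stays bounded. For large $R$, either component of $\rho$ can be changed by $\pm R/2$ without leaving $\mathbf K$, so (P3) also gives $H_{\rho\rho}\to0$.

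Multiply $\mathbf M+tH$ on both sides by $\operatorname{diag}(I,I,W)$. In the transformed $\mathbf M$, the rows and columns indexed by $n$ tend to zero. The transformed $tH$ is positive semidefinite, with diagonal blocks $tH_{xx}$, $tH_{\rho\rho}$ and $I$. It is therefore bounded, and its rows and columns indexed by $\rho$ tend to zero.

Eliminate $n$ and then $\rho$. Since $\nabla^2f^R=H_{xx}-H_{xn}H_{nn}^{-1}H_{nx}$, we obtain
$$(\det W)^2\det(\mathbf M+tH)=c^{-2}\det(M_c+t\nabla^2f^R(x))+o(1).$$
This is negative for large $R$.

The value of $t$ is bounded in terms of $\vartheta$ alone. The scaling argument of Corollary 4.1 and Proposition 2.1 now complete the proof. $\square$

## 7. CONCLUSION

For self-concordant barriers, the monotonicity assumed in [5] cannot be replaced by global unique solvability without losing uniqueness of the smoothed equations, even when the barrier is chosen after the matrix. On a fixed polyhedral cone in four dimensions, retaining uniqueness for $M_c$ costs a parameter of $(\log c)^{2+o(1)}$. On a nonpolyhedral cone it can be impossible.

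Our two bounds differ by a factor of order $(\log\log c)^3$, and they make no claim about barriers that are not self-concordant. We also leave open whether every GUS matrix on a polyhedral cone has some admissible self-concordant barrier.
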